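\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}
\allowdisplaybreaks

\begin{document}

\title{Static Nonovershooting Control of Strict-Feedback Systems Under Unknown Control Direction,\\ and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extremum seeking achieves approximately nonovershooting tracking under unknown control direction by injecting a fast dither. This paper asks whether the dither can be removed without adding a controller state. For strict-feedback systems of order $n\ge2$, with known drift and a known lower bound on the magnitude of the gain, we construct one discontinuous function of the backstepping errors that serves both control directions. All solutions are bounded, the tracking error tends to zero from almost every initial state, and the overshoot is exactly zero when the backstepping errors start nonpositive. An integrator chain with a constant load shows that the restrictions are necessary for static feedback. Order one is impossible. Stability forces an exceptional set of dimension at least one, which is sharp for $n=2$. Every locally Lipschitz law with bounded solutions fails on an open set for some admissible gain.
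\end{abstract}

\section{Introduction}
A tool approaching a workpiece, or a vehicle approaching a dock, has to reach its target from one side. For strict-feedback systems, Krsti\'c and Bement \cite{KB} obtained such a response by a backstepping design that keeps every error variable negative. Their controller uses the sign of the control gain. When this sign is unknown, an input meant to slow the output may push it across the reference.

There are two established ways of dealing with an unknown sign. One gives the controller memory. Nussbaum's adaptive gain \cite{Nuss} is of this type. So is Drakunov's periodic switching function \cite{Drak}, whose argument contains an integrator that keeps the search from stalling (see \cite{Aminde} for a recent account). The other gives the controller a clock. Examples are extremum seeking (ES) \cite{SK13,SK14} and funnel control \cite{BIR}, where a shrinking funnel forces the error to decrease. Static feedback has been used for simultaneous stabilization of countable families of plants \cite{HD}, but it faces classical topological obstructions \cite{KZ,Ryan}.

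Lu, Lyu, Mo, Hong and Yu \cite{Lu} recently combined ES with the design of \cite{KB}. In the backstepping errors $h$, their law is
\begin{align}\label{es}
u=\sqrt{\omega}\,[\beta\cos(\omega t)-\lambda\sin(\omega t)V(h)].
\end{align}
It has no memory. Its guarantees are semiglobal and approximate, and they require a frequency that is sufficiently high for the unknown plant.

We ask how much can still be achieved if the clock in (\ref{es}) is removed as well, so that $u=k(h)$. Such a law applies the same input to two plants that react in opposite ways, and it cannot record which reaction occurred. The nonovershooting objective suggests a way forward: an error that approaches zero monotonically can serve as a clock. The difficulty is that this clock stops when the plant is at rest, and runs backward when the first push has the wrong sign. We know of no earlier static law that gives almost global convergence for these systems under both control directions. The contributions are as follows.
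\begin{itemize}
\item For $n\ge2$, known drift and $g^2\ge\xi_1$ with $\xi_1$ known, we give an explicit discontinuous static law. It yields bounded signals from every initial state, exact tracking from almost every one, and zero overshoot under the initialization of \cite{KB,Lu}. No upper bound on the gain is used (Theorem~\ref{th1}).
\item We prove that static feedback cannot in general dispense with the condition $n\ge2$ or with the exceptional set, and cannot be locally Lipschitz. This remains so when any fixed residual error is tolerated (Theorem~\ref{th2}).
\item We show that sufficiently fine smoothing of our law retains approximately nonovershooting tracking on any compact set of nonexceptional initial states (Theorem~\ref{th3}).
\end{itemize}

\noindent\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $\sgn0=0$. For a vector, $h\le0$ is meant componentwise. Dimension means Hausdorff dimension. Class $K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

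\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}
The plant is
\begin{align}\label{sys}
\dot x_i&=x_{i+1}+\psi_i(x_1,\dots,x_i),\quad i=1,\dots,n-1\nonumber\\
\dot x_n&=g(x)u+\psi_n(x),\qquad y=x_1
\end{align}
with known smooth functions $\psi_i$.

\begin{assumption}\label{a1}
The reference $y_r$ is known and smooth, and $y_r,\dot y_r,\dots,y_r^{(n)}$ are bounded.
\end{assumption}

\begin{assumption}\label{a2}
The unknown gain $g$ is locally Lipschitz, and $g(x)^2\ge\xi_1$ on $\R^n$ for a known $\xi_1>0$. We call such a gain \emph{admissible}.
\end{assumption}

As in \cite{KB,Lu}, choose $c_1,\dots,c_{n-1}>0$ and set
\begin{align}
h_1=x_1-y_r,\qquad h_{i+1}=\dot h_i+c_ih_i .
\end{align}
This change of coordinates is triangular and invertible, and $x$ is bounded whenever $h$ is. The error dynamics are
\begin{align}\label{err}
\dot h_i&=-c_ih_i+h_{i+1},\quad i=1,\dots,n-1\nonumber\\
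\dot h_n&=gu+\Psi
\end{align}
where $g$ and $\Psi$ are locally Lipschitz in $(t,h)$. By Assumption~\ref{a1}, $|\Psi|\le\bar\Psi(h)$ for a known locally Lipschitz function $\bar\Psi$.

A \emph{static law} is a feedback $u=k(h)$ with $k$ measurable and locally bounded. For a constant reference it is a time-invariant state feedback.

\medskip\noindent\textbf{Problem.} Find one static law such that, for every admissible gain:
\begin{enumerate}
\item $|h(t)|\le\alpha(|h(0)|)$ for all $t\ge0$, where $\alpha\in K_\infty$;
\item $h(t)\to0$ from almost every initial state;
\item $x_1(t)\le y_r(t)$ for all $t\ge0$ whenever $h(0)\le0$.
\end{enumerate}

\begin{remark}\label{r1}
If $x_1(0)<y_r(0)$, the successive choice $c_i>\max\{0,-\dot h_i(0)/h_i(0)\}$ makes every $h_i(0)$ negative. This is the gain selection of \cite{KB}, also used in \cite{Lu}. It does not involve $g$.
\end{remark}

\subsection{Filippov Solutions and Topological Degree}

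\begin{definition}
For $\delta>0$, let $U_\delta(h)$ be the closed interval between the essential infimum and the essential supremum of $k$ on the open $\delta$-ball about $h$. Let $U_0(h)=\bigcap_{\delta>0}U_\delta(h)$. A \emph{$\delta$-solution} is a maximally continued trajectory of (\ref{err}) with measurable input $u(t)\in U_\delta(h(t))$. A \emph{solution} is a $0$-solution, that is, a Filippov solution.
\end{definition}

Solutions need not be unique, and the objectives are required of all of them. Trajectories produced by mollifying $k$ over radius $\delta$ are $\delta$-solutions. We use two standard facts.

\begin{lemma}[{\cite[\S\S7--8]{Fil}}]\label{l1}
Solutions exist and can be continued while they remain bounded. Suppose that all solutions starting in a compact set $\mathcal C$ are defined on $[0,\infty)$. If $0\le\delta_m\to0$, every sequence of $\delta_m$-solutions starting in $\mathcal C$ has a subsequence that converges to a solution starting in $\mathcal C$. On each compact time interval, its terms are eventually defined and converge uniformly.
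\end{lemma}

\begin{lemma}[\cite{KZ}]\label{l2}
Let $f$ be a smooth vector field on $\R^n$ with no zero on the sphere $|x|=\rho$. Suppose that each trajectory starting on the sphere exists on $[0,T]$, does not return to its initial point during $(0,T]$, and satisfies $|x(T)|<\rho$. Then $f$ has degree $(-1)^n$ on the sphere.
\end{lemma}

Indeed, $(x(t)-x(0))/t$ deforms $f$ without zeros into a field that points into the ball.

\section{Main Results}

We first construct the controller. We then prove the lower bounds, and finally consider smooth implementations.

Let $n\ge2$ and $c=c_{n-1}$. The sign of the input will depend on only two variables,
\begin{align}\label{pq}
p=\arsinh h_{n-1},\qquad q=\frac{h_n-ch_{n-1}}{c\cosh p}.
\end{align}
With a prime denoting $d/d\tau$, where $\tau=ct$, (\ref{err}) gives
\begin{align}\label{pqdyn}
p'=q,\qquad q'=\frac{gu+\Psi}{c^2\cosh p}-q-q^2\tanh p .
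\end{align}
The curve $\Gamma=\{p+q|q|=0\}$ separates $D=\{p+q|q|<0\}$ from $-D$. For $p<0$, write $s=\sqrt{-p}$ and $w=q/s$. Choose $b\in(0,1]$, and divide $D$ into a \emph{fold} $F$ and the regions above and below it:
\begin{gather*}
F=\{p<0,\ w=-b\},\quad A=\{p<0,\ -b<w<1\},\\
B=D\setminus(A\cup F).
\end{gather*}
Define on $D$
\begin{align}\label{Lam}
\Lambda=\begin{cases}
(1+b)s^2/(1-w)&\text{on }A\cup F\\
(q^2-p)/(1+b^2)&\text{on }B\cup F.
\end{cases}
\end{align}
Both expressions equal $-p$ on $F$. With a phase $\theta\in\R$, put
\begin{align}\label{phi}
\phi=\theta+\frac{\ln\Lambda}{2\ln(1+b)},\qquad S=\sgn\sin(\pi\phi).
\end{align}
Extend $S$ to $-D$ as an odd function of $(p,q)$, and set $S=0$ on $\Gamma$. The control law is
\begin{align}
u&=R(h)\,S(p,q)\label{law}\\
R(h)&=\frac{\bar\Psi(h)+c^2(3+|q|+q^2)\cosh p}{\sqrt{\xi_1}}.\label{R}
\end{align}

\begin{remark}
The input changes sign across every integer level of $\phi$, so every second level attracts, whichever the control direction. This principle is Drakunov's \cite{Drak}, and the curve $\Gamma$ is familiar from second-order sliding modes \cite{Lev}. In $A$, the phase is a combination of $\ln|p|$ and a function of $w$. It resembles the phase of bounded ES \cite{SK14}, with $-\ln|p|$ in the role of time.

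The new element is the fold, which lies strictly below the axis $q=0$. A plant moving the wrong way is braked along a level in $B$. That level stops attracting at the fold, before the plant is at rest. The input then keeps its sign long enough to carry the plant across $q=0$.
\end{remark}

A \emph{motion} is a locally Lipschitz curve $(p,q)$ on an interval $[0,T)$ such that $p'=q$ and, for a fixed $\varsigma\in\{-1,1\}$,
\begin{align}\label{motion}
\varsigma Sq'\ge3\quad\text{at almost all times with }S\ne0 .
\end{align}
A \emph{stall point} is a point with $p\ne0$, $q=0$ and $S=0$. There are countably many of them.

\begin{lemma}\label{l3}
Every motion has the following properties.
\begin{itemize}
\item[a)] With $M=(1+b)^7(|p(0)|+q(0)^2)$, we have $|p|\le M$ and $q^2\le3M$ at all times.
\item[b)] If it starts in $D\cup\Gamma$ with $p(0)\le0$, then $p\le0$ at all times.
\item[c)] Let $T=\infty$ and $S(p(0),q(0))\ne0$. The motion reaches the origin in finite time, unless the first zero of $S$ that it meets is a stall point.
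\end{itemize}
Moreover:
\begin{itemize}
\item[d)] For each initial point there is a $\theta$ such that all motions from that point with $T=\infty$, for both values of $\varsigma$, reach the origin in finite time.
\end{itemize}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\begin{theorem}\label{th1}
Let $n\ge2$ and let Assumptions \ref{a1} and \ref{a2} hold. For any $c_i>0$, $b\in(0,1]$ and $\theta$, the closed loop (\ref{sys}), (\ref{law}) has properties i)--iii).
\begin{itemize}
\item[i)] Every solution exists on $[0,\infty)$ and satisfies $|h(t)|\le\alpha(|h(0)|)$, where $\alpha\in K_\infty$ does not depend on $g$. The signals $x$ and $u$ are bounded.
\item[ii)] There is a set $\mathcal N_g$ of dimension at most $n-1$ such that every solution with $h(0)\notin\mathcal N_g$ has $h_{n-1}=h_n=0$ after a finite time. From then on, the remaining errors decay exponentially.
\item[iii)] If $h(0)\le0$, every solution satisfies $x_1(t)\le y_r(t)$ for all $t\ge0$.
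\item[iv)] Given any initial state with $x_1(0)<y_r(0)$, the parameters $c_i$ and $\theta$ can be chosen so that the conclusions of ii) and iii) hold from that state for all admissible gains.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{i)} The sign $\varsigma$ of $g$ is constant. Where $S\ne0$, the law is continuous and $u=RS$. Hence (\ref{pqdyn}) and (\ref{R}) give
\[
\varsigma Sq'\ge\frac{\sqrt{\xi_1}R-\bar\Psi}{c^2\cosh p}-|q|-q^2=3,
\]
so every solution defines a motion. The map (\ref{pq}) is a homeomorphism of the plane that fixes the origin. By Lemma~\ref{l3}a), $|(h_{n-1},h_n)|$ is therefore bounded by a $K_\infty$ function of its initial value. The estimate $|h_i(t)|\le|h_i(0)|+\sup|h_{i+1}|/c_i$ bounds the other errors. Lemma~\ref{l1} gives existence on $[0,\infty)$.

\textbf{ii)} Let $\mathcal N_g$ consist of the initial errors with $S=0$, together with those from which one of the laws $u=\pm R(h)$ leads to a stall point. Outside $\mathcal N_g$, Lemma~\ref{l3}c) and a) show that $(p,q)$ reaches the origin and stays there. Exponential decay then follows from (\ref{err}).

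The set $\{S=0\}$ is a countable union of Lipschitz hypersurfaces. The errors $h^*$ that correspond to stall points form countably many affine subspaces of dimension $n-2$. For either law $u=\pm R(h)$, send $(t^*,h^*)$ to the value at time $0$ of the trajectory that passes through $h^*$ at time $t^*$. This map is locally Lipschitz on its domain, so it does not increase dimension. Thus $\dim\mathcal N_g\le n-1$.

\textbf{iii)} If $h(0)\le0$, then initially $p\le0$ and
\[
q=\frac{h_n}{c\cosh p}-\tanh p\le\tanh|p|\le\sqrt{|p|}.
\]
Lemma~\ref{l3}b) gives $h_{n-1}(t)\le0$. Applying
\[
h_i(t)=e^{-c_it}h_i(0)+\int_0^te^{-c_i(t-v)}h_{i+1}(v)\,dv
\]
for $i=n-2,\dots,1$ gives $h_1(t)\le0$.

\textbf{iv)} Choose the $c_i$ by Remark~\ref{r1}, and then $\theta$ by Lemma~\ref{l3}d).
\end{proof}

Theorem~\ref{th1} excludes $n=1$, allows an exceptional set, and uses a discontinuous law. One plant shows that all three restrictions are needed. Consider
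\begin{align}\label{chain}
\dot x_i=x_{i+1}\ \ (i<n),\qquad\dot x_n=g(x)u-1
\end{align}
with $y_r=0$ and $\xi_1=1$. Here $h$ is an invertible linear function of $x$, so we write static laws as $u=k(x)$. We need the following closing lemma, in which only the gain may be perturbed.

\begin{lemma}\label{l4}
Let $k$ be locally Lipschitz and $r>0$. Suppose that, for $g=2$ or for $g=-2$, the closed loop (\ref{chain}) has a bounded solution with $\limsup_{t\to\infty}|x(t)|>r$. Suppose also that this solution is an equilibrium or that $n\ge3$. Then there is a locally Lipschitz gain with $1\le|g|\le3$ for which an attracting equilibrium or periodic orbit meets $\{|x|>r\}$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\begin{theorem}\label{th2}
Apply any static law to (\ref{chain}), and let $r>0$.
\begin{itemize}
\item[i)] Let $n=1$. From each $x(0)<0$, for $g=2$ or for $g=-2$, some solution never rises above $x(0)$.
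\item[ii)] Suppose that, for $g=\pm2$, all solutions starting in $\{|x|\le r\}$ stay in $\{|x|<\rho_0\}$. Then every sphere $|x|=\rho\ge\rho_0$ contains a point from which, for one of these gains, some solution never enters $\{|x|<r\}$. For at least one of the two gains, the initial states with this property have infinite one-dimensional Hausdorff measure.
\item[iii)] Let $n\ge2$ and let $k$ be locally Lipschitz. Suppose that all solutions are bounded for $g=\pm2$. Then there are an admissible gain with $1\le|g|\le3$ and a nonempty open set of initial states from which $\limsup_{t\to\infty}|x(t)|>r$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{i)} One of the two intervals $\pm2U_0(x(0))-1$ contains a negative number. If it also contains zero, the constant trajectory is a solution. Otherwise all admitted velocities near $x(0)$ are negative, and no solution passes $x(0)$ upward.

\textbf{ii)} We use the degree method of \cite{KZ,Ryan}. Suppose that some sphere $|x|=\rho\ge\rho_0$ contains no such point, and fix either gain. All solutions from the sphere enter $\{|x|<r\}$, and hence exist on $[0,\infty)$. They do so by a common time $T$, since otherwise Lemma~\ref{l1} would give a limit solution that never enters. Thus $|x(t)|<\rho$ for $t\ge T$. No solution from the sphere returns to its initial point, because its periodic extension would violate this bound. In particular, the sphere contains no equilibrium.

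Let $k_\delta$ be a mollification of $k$ over radius $\delta$, and put
\[
f_\delta=(x_2,\dots,x_n,a),\qquad a=gk_\delta(x)-1 .
\]
We claim that Lemma~\ref{l2} applies for all small $\delta$. Existence on $[0,T]$ and $|x(T)|<\rho$ follow from Lemma~\ref{l1}. Suppose that returns occur along a sequence $\delta_m\to0$, with initial points $x^m\to x^*$ and return times $t_m\to t^*$. We count a zero of $f_{\delta_m}$ as $t_m=0$. If $t^*>0$, a limit solution returns to $x^*$. If $t^*=0$, then zero is an average of values of $f_{\delta_m}$ on shrinking neighborhoods of $x^*$, so $x^*$ is a Filippov equilibrium. Both are excluded, and hence $f_\delta$ has degree $(-1)^n$.

On the sphere, $x_2,\dots,x_n$ vanish together only at the poles $(\pm\rho,0,\dots,0)$. Suppose that $a<0$ at the negative pole. According to its sign at the other pole, $a$ can be deformed linearly into $-1$ or into $x_1$ without creating a zero of the field on the sphere. The resulting degrees are $0$ and $(-1)^{n-1}$. Therefore $a>0$ at the negative pole. For the two gains this reads $2k_\delta>1$ and $-2k_\delta>1$, a contradiction.

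Finally, the $1$-Lipschitz map $x\mapsto|x|$ sends the union of the two exceptional sets onto a set containing $[\rho_0,\infty)$. This gives the statement on measure.

\textbf{iii)} By Lemma~\ref{l4}, it suffices to find a solution of the kind required there.

Let $n=2$, and suppose that neither gain has an equilibrium with $x_1<-r$. The two functions $\pm2k(x_1,0)-1$ then have constant signs on $x_1<-r$, and one is negative because their sum is $-2$. For that gain, the solution from $(-2r,0)$ has $x_2<0$ for all $t>0$. It is bounded and $x_1$ decreases, so its limit set is an equilibrium with $x_1<-r$. This contradiction shows that the required equilibrium exists.

Let $n\ge3$, and suppose that $\limsup|x(t)|\le r$ for all solutions and both gains. Let $E=\{|x|\le r+1\}$. Each solution from $E$ is in the interior of $E$ at some time $t\ge1$. By continuity and compactness, these times can be chosen in a fixed interval $[1,T]$. Repeating this, we see that solutions from $E$ never leave the compact set that they sweep out during $[0,T]$. Part ii), with $r+1$ in place of $r$, now gives a solution that never enters $\{|x|<r+1\}$. This is a contradiction.
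\end{proof}

\begin{remark}
Part ii) identifies what the clock provides: ES can serve a whole ball of initial states for both directions \cite{SK13,Lu}, and no static law can do so for (\ref{chain}). For this plant with $n=2$, Theorems \ref{th1} and \ref{th2} show that the least worst-case dimension of the exceptional set is exactly one. For $n\ge3$ they place it between $1$ and $n-1$, and we do not determine it.
\end{remark}

Although smooth laws fail on open sets, for a given gain the failures within a bounded region can be confined to arbitrarily small measure. This follows from the next result, because $\mathcal N_g$ is a null set. The result also covers small errors in the measurement of $h$.

\begin{theorem}\label{th3}
In the setting of Theorem~\ref{th1}, fix an admissible gain, a compact set $\mathcal C$ disjoint from $\mathcal N_g$, and $\varepsilon>0$. There is a $\delta>0$ such that every $\delta$-solution with $h(0)\in\mathcal C$ is bounded and satisfies $\limsup_{t\to\infty}|h(t)|\le\varepsilon$. If in addition $h(0)\le0$, it satisfies $x_1(t)-y_r(t)\le\varepsilon$ for all $t\ge0$.
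\end{theorem}

\begin{proof}
We first construct a small invariant neighborhood of the origin. For $0<q_1\le\mu$, define
\[
P(q)=\begin{cases}
q^2-(1+b^2)\mu^2,&q\le-b\mu\\
-\mu^2-\frac{b\mu}{2}(\min\{q,q_1\}+b\mu),&q\ge-b\mu .
\end{cases}
\]
The part of the graph $p=P(q)$ with $q\le0$ lies in $D$, and on it
\[
\mu^2\le\Lambda\le(1+b)(1+b^2/2)\mu^2<(1+b)^2\mu^2 .
\]
Thus $\phi$ varies there by less than one. We can therefore choose $\mu$ arbitrarily small, and then $q_1$, so that $\varsigma S=1$ on the part of the graph with $q\le q_1$. The set
\[
\Omega=\{P(q)\le p\le-P(-q)\}
\]
is a compact neighborhood of the origin, and it shrinks to the origin with $\mu$. Put $r_{n-1}=\max_\Omega|\sinh p|$, $r_i=r_{i+1}/c_i$, and
\[
\mathcal O=\{h:(p,q)\in\Omega,\ |h_i|\le r_i\text{ for }i\le n-2\}.
\]
Take $\mu$ so small that $|h|\le\varepsilon$ on $\mathcal O$.

For small $\delta$, every $\delta$-solution has $q'\ge5/2$ near the compact set $\mathcal O\cap\{p=P(q),\,q\le q_1\}$. Near the three pieces of the graph, the derivative $(p-P(q))'$ is then at least $4|q|$, $b\mu/4$ and $q_1$, respectively. Hence the graph cannot be crossed outward. The same holds for its reflection, and (\ref{err}) preserves the bounds $|h_i|\le r_i$. So $\mathcal O$ is invariant for $\delta$-solutions.

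If the theorem failed along a sequence $\delta_m\to0$, Lemma~\ref{l1} would give a subsequence of failing trajectories that converges to a solution from $\mathcal C$. By Theorem~\ref{th1}, this solution is in the interior of $\mathcal O$ at some time $T$, and it has $h_1\le0$ if $h(0)\le0$. For large $m$ the failing trajectories are within $\varepsilon$ of it on $[0,T]$ and lie in $\mathcal O$ afterwards. They then satisfy all the conclusions, a contradiction.
\end{proof}

\section{Illustrative Examples}

Both examples are worked analytically. First take the plant and data of \cite{Lu}:
\[
\dot x_1=x_2,\quad\dot x_2=g(x)u+x_1^2,\quad y_r=-\sin(0.4t),
\]
with $g=1.2+0.2\sin x_2$, $c_1=2$ and $x(0)=(-0.5,0)$. We may use $\xi_1=1$ and
\[
\bar\Psi=(|h_1|+1)^2+0.16+2|h_2-2h_1|.
\]
Here $h(0)=(-0.5,-0.6)$, $s(0)<0.694$ and $w(0)>0.257$. Choose $b=0.05$ and any $\theta$. While the motion is in $A$, $\phi$ falls by at most one (fact F1 in the Appendix), and $s$ decreases while $w>0$. Hence (\ref{Lam}) gives
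\[
1-w\le1.05^2(1-w(0))<0.82 .
\]
Since $ds/dt=-w$, the error rises monotonically to zero, and $x_1(t)=y_r(t)$ for all $t\ge3.9$. The same law gives the same guarantee for $-g$ and for every other admissible gain.

Next consider a start from rest, with $b=1$, $\theta=0$ and $(p,q)=(-1,0)$. Then $\Lambda=2$ and $S=1$. If $g>0$, the motion goes directly to the origin with $2\le\Lambda\le4$. If $g<0$, it moves away, crosses the fold, and is braked along $\Lambda=4$ until it reaches $(-4,-2)$. It is then carried across $q=0$, at $|p|\le14/3$, and goes to the origin with $4<\Lambda\le16$. Smaller values of $b$ shorten this detour, as Lemma~\ref{l3}a) shows.

\section{Conclusion}

For strict-feedback systems of order at least two, with known drift and a known lower bound on $|g|$, nonovershooting tracking under unknown control direction requires neither dither nor memory. The static law given here has zero overshoot under the usual initialization and tracks exactly from almost every initial state. In general, a static law with these properties must have exceptional states and cannot be locally Lipschitz, and none exists at order one. The least dimension of the exceptional set for $n\ge3$ remains open.

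\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent\textbf{Proof of Lemma \ref{l3}.}
Since $S$ is odd, the negative of a motion is a motion. It therefore suffices to study $D$ and $\Gamma$. Adding one to $\phi$ if necessary, we have $q'\ge3$ in the \emph{up strips} $2j-1<\phi<2j$ and $q'\le-3$ in the \emph{down strips} $2j<\phi<2j+1$, where $j\in\mathbb Z$. Almost everywhere,
\begin{align}
s'&=-w/2,\quad sw'=q'+w^2/2&&\text{if }p<0\label{A1}\\
(\ln\Lambda)'&=\frac{q'-w+\frac32w^2}{s(1-w)}&&\text{in }A\label{A2}\\
\Lambda'&=\frac{q(2q'-1)}{1+b^2}&&\text{in }B.\label{A3}
\end{align}
Note that $q<0$ in $B$, and that $\Lambda\ge-p$ in $D$, with equality exactly on $F$. At each nonzero point of $\Gamma$, the limit of $\Lambda$ is $0$ or $\infty$. So a motion with bounded $\phi$ can leave $D$ only through the origin. We record four facts.

\emph{F1.} In $A$ we have $|{-w}+\frac32w^2|\le\frac52$. By (\ref{A2}), $\ln\Lambda$ increases in up strips and decreases in down strips, at rate at least $1/(4s)\ge1/(4\sqrt\Lambda)$. By (\ref{A3}), the directions are reversed in $B$. Also, $\phi'=0$ at almost all times with $\phi\in\mathbb Z$. Hence the distance from $\phi$ to the even integers does not increase in $A$, and its distance to the odd integers does not increase in $B$.

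\emph{F2.} At almost all times with $\phi\in\mathbb Z$, we have $sw'=w(1-w)$ in $A$ and $q'=1/2$ in $B$.

\emph{F3.} By (\ref{A1}), near $F$ the variable $w$ increases in up strips and decreases in down strips. So $F$ is crossed from $B$ to $A$ in the former and from $A$ to $B$ in the latter. Just after any time $\tau_0$ on $F$, we have $\Lambda(\tau)\ge-p(\tau)>\Lambda(\tau_0)$, because $q<0$.

\emph{F4.} Suppose that the motion is in $A\cup F$ with $q\le0$ at time $\tau_0$, and then moves in an up strip. While it does so with $q\le0$, we have $(q^2/6-p)'\le0$. Therefore
\begin{align*}
\Lambda\le(1+b)|p|&\le(1+b)(1+b^2/6)\Lambda(\tau_0)\\
&<(1+b)^{3/2}\Lambda(\tau_0),
\end{align*}
so $\phi$ rises by less than $3/4$.

We now follow a motion with $T=\infty$ from each type of position. A motion with $T<\infty$ follows the same itinerary until it ends.

\emph{Case 1: $q>0$ and $\phi\in(2j-1,2j]$.} The motion is in $A$. By F1, $\phi$ stays in this interval. By (\ref{A1}) and F2, $w$ increases. Thus $s'$ stays below a negative constant, and the origin is reached in finite time.

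\emph{Case 2: on $F$ with $\phi=2j-1$.} By F3, the motion enters $A$ in the up strip above this level. By F1 and F4, it stays in that strip until $q$ has become positive. Case 1 follows.

\emph{Case 3: in $B$ with $\phi\in(2j-2,2j-1]$.} While in the down strip, the motion cannot reach $F$, and $|q|$ increases. By (\ref{A3}), it reaches the level $2j-1$ in finite time. It keeps this level while in $B$, with $q'=1/2$, and so arrives at $F$. Case 2 follows.

\emph{Case 4: in $A\cup F$ with $\phi=2j$.} If $q>0$, this is Case 1. If $q=0$, the motion is at a stall point, and it stays there by F1, F2 and Gronwall's inequality. If $q<0$, it keeps its level in $A$, where $sw'=w(1-w)$ and $s\le\sqrt\Lambda$. So it reaches $F$ in finite time. By F3 it then enters $B$ with $\phi\in(2j,2j+1)$, which is Case 3 with $j+1$ in place of $j$.

\emph{Case 5: in a strip.} First take the down strip $(2j,2j+1)$. A motion on $F$ enters $B$, and a motion in $B$ is in Case 3. By F1, a motion in $A$ reaches in finite time the origin, the fold, or the level $2j$. The last possibility is Case 4.

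Next take the up strip $(2j-1,2j)$. Since $q'\ge3$, a motion in $B\cup F$ reaches in finite time either the level $2j-1$, which is Case 2 or 3, or the region $A$. In $A$ it cannot return to $F$ within the strip, and by F1 it reaches the origin or the level $2j$ in finite time. The latter is again Case 4.

Thus a motion from a strip misses the origin only if its first arrival at an integer level is at a stall point. This proves c).

The itinerary also shows that a motion from the strip $(m,m+1)$ keeps $\phi\in[m,m+3]$. A motion from an integer level either keeps that level or enters an adjacent strip. Hence every motion from $D$ satisfies
\begin{align}\label{A4}
|\phi(\tau)-\phi(0)|\le3
\end{align}
and remains in $D$ until it reaches the origin.

We prove a) and b) up to that time. In $D$, $p\ge0$ implies $q<0$, so $p\le\max\{p(0),0\}$. This gives b). During an initial interval with $q>0$, we have $q^2<|p|\le|p(0)|$. For a) we may therefore assume $q(0)\le0$. Then $\Lambda(0)\le(1+b)(|p(0)|+q(0)^2)$, and (\ref{A4}) gives $-p\le\Lambda\le M$. Finally, $q^2\le2\Lambda+|p|\le3M$.

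It remains to treat $\Gamma$, including the origin. Suppose that a motion is on $\Gamma$ at time $\tau_0$ and in $D$ on $(\tau_0,\tau_1]$. Apply the preceding estimates from initial times decreasing to $\tau_0$. If the point on $\Gamma$ is nonzero, then $|\phi|\to\infty$ there, contrary to (\ref{A4}). If it is the origin, the bound in a) puts the motion at the origin at time $\tau_1$, which is also impossible. Thus $\Gamma$ is invariant. On it, $q^2=|p|$ and $|p|'=-\sqrt{|p|}$, so the motion reaches the origin in finite time and stays there. This completes a) and b), and proves d) for initial points on $\Gamma$.

For an initial point in $D$, choose $\theta$ so that $\phi(0)$ has fractional part $\eta\in(0,1/4)$. If $q(0)>0$, take $\eta$ so small that $(1+b)^{-2\eta}>1-w(0)$. By c), we only have to exclude that the first passage through a strip ends at a stall point. Since $q$ is strictly monotone during this passage, there are two situations to check. If $q(0)<0$ in an up strip, then $\phi$ does not increase in $B$, and in $A$ it increases by less than $3/4$ before $q=0$. So $\phi$ is not an integer when $q=0$. If $q(0)>0$ in a down strip, arrival at $q=0$ would give
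\[
\Lambda\le(1+b)|p(0)|=(1-w(0))\Lambda(0),
\]
and hence $\phi<\phi(0)-\eta$. This is outside the closure of the strip, which proves d). \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma \ref{l4}.}
Let $\gamma=\pm2$ be the given gain and put $a=\gamma k-1$. Consider a Lipschitz change $\Delta a$ that has compact support in $\{k\ne0\}$ and satisfies $|\Delta a|\le|k|$. It is realized by the gain $g=\gamma+\Delta a/k$, which satisfies $1\le|g|\le3$.

Suppose that there is an equilibrium with $|x|>r$. There $|k|=1/2$. Using a cutoff with small support, replace $a$ near this point by an affine function that vanishes at the point and makes the chain Hurwitz. This proves the lemma in that case.

Otherwise $n\ge3$, and the limit set of the given solution contains a nonconstant bounded orbit. Along this orbit $k$ is not identically zero, since that would give $\dot x_n=-1$. Also, $x_2$ does not vanish on any time interval. Hence the limit set contains a point $x^*$ with $k(x^*)\ne0$ and $x_2^*\ne0$. We close the trajectory near $x^*$. Closing a recurrent orbit is a classical idea \cite{Pugh}. Here the change need only be small in the supremum norm, but it must be confined to the last equation.

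\emph{1) Coordinates.} Put $m=n-1\ge2$, $\sigma=(x_1-x_1^*)\sgn x_2^*$ and $Q=|x_2|$. Let $Y=(Q,Q^{(1)},\dots,Q^{(m-1)})$, where derivatives are taken along trajectories with respect to $\sigma$. The entry $Q^{(j)}$, $j\ge1$, equals $\pm x_{j+2}/|x_2|^j$ plus a smooth function of $x_2,\dots,x_{j+1}$. So $(\sigma,Y)$ are smooth coordinates near $x^*$ that do not depend on $a$. In them, trajectories solve
\begin{align}\label{A5}
Q^{(m)}=G(\sigma,Y)
\end{align}
with $G$ Lipschitz, and $\Delta G=\pm\Delta a/|x_2|^m$. Take the chart so small that $|k|$ and $|x_2|$ are bounded above and away from zero. Every sufficiently small Lipschitz change of $G$ with compact support in the chart is then realized by a permitted gain.

Let $Q_*$ be the solution of (\ref{A5}) through $x^*$ on a short interval $[0,\ell]$. A \emph{passage} is a piece of the given trajectory that crosses the chart from $\sigma=0$ to $\sigma=\ell$. By continuous dependence, there is a tube about the graph of $Y_*$ such that every late visit to the tube belongs to a passage. Passages have durations bounded below. Since $x^*$ is a limit point, passages arbitrarily $C^m$-close to $Q_*$ occur at arbitrarily late times.

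\emph{2) Closing.} If the trajectory is periodic, put $\bar Q=Q_*$ and let $J$ be the rest of its orbit, with endpoints included. Otherwise distinct passages are disjoint. Choose a late passage $Q_-$ and a later one $Q_+$, both close to $Q_*$. Do so such that the compact arc $J$, from the end of the first to the start of the second, meets $\{|x|>r\}$. This arc contains finitely many passages $Q_1,\dots,Q_N$. Put
\[
\bar Q=(1-\chi)Q_++\chi Q_-+\epsilon\zeta .
\]
Here $\chi(\sigma)$ is a smooth step from $0$ to $1$ that varies only on $I=[2\ell/5,3\ell/5]$. The smooth function $\zeta(\sigma)$ equals $1$ on $I$ and has support in $[\ell/5,4\ell/5]$.

For small $\epsilon$, the graph of $\bar Y$ misses those of $Y_1,\dots,Y_N$ outside $I$. An intersection over $I$ would make $-\epsilon$ a critical value of some $(1-\chi)Q_++\chi Q_--Q_i$, because $m\ge2$. By Sard's theorem, arbitrarily small $\epsilon$ avoid these values.

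In both cases, the graph of $\bar Y$ lies in the tube and misses $J$ for $0<\sigma<\ell$. Together with $J$, it forms a loop that meets $\{|x|>r\}$. The defect $\bar Q^{(m)}-G(\sigma,\bar Y)$ is Lipschitz, vanishes outside $[\ell/5,4\ell/5]$, and can be made as small as desired.

\emph{3) Attraction.} Put $\xi=Y-\bar Y(\sigma)$. The flow along $J$, from the section $\sigma=\ell$ to the section $\sigma=0$, multiplies small $|\xi|$ by at most some constant $C$. Choose $\kappa\in\R^m$ so that the companion matrix $H$ with last row $\kappa^T$ satisfies
\[
\|e^{Hv}\|\le\frac1{8C},\qquad v\in[\ell/2,\ell].
\]
This is achieved by placing all eigenvalues at $-\nu$ with $\nu$ large, since the norm is then at most a polynomial in $\nu$ times $e^{-\nu\ell/2}$. Replace $G$ by
\[
G+\chi_1(\sigma)\chi_2(\xi)\big[\bar Q^{(m)}(\sigma)+\kappa^T\xi-G\big].
\]
The smooth cutoffs take values in $[0,1]$. The first has support in $(0,\ell)$ and equals $1$ on $[d,\ell-d]$, where $d\le\ell/5$. The second equals $1$ near $\xi=0$.

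For small $\xi$ we now have $d\xi/d\sigma=H\xi$ on $[d,\ell-d]$. On the two end intervals, $|d\xi/d\sigma|\le L|\xi|$ with $L$ independent of the cutoffs. Choose $d$ with $e^{Ld}\le2$. Then choose the support of $\chi_2$ so small that the change of $G$ is permitted and its support misses $J$. The loop is a periodic orbit of the modified system. Its return map multiplies small $|\xi|$ by at most $4C/(8C)=1/2$, so the orbit is attracting. \hfill$\blacksquare$

\end{document}
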